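# Open-Loop Transmission with Discrete Blocklengths: Exact Optimality Conditions on the Convex Hull of the Codebook

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a status update system without feedback in which every packet uses one of $K$ pairs of blocklength and error probability. Wegener and Jorswieck gave sufficient conditions for a constant schedule to minimize the average or the average exponential Age of Information (AoI). We give necessary and sufficient conditions, for every $K$ and both metrics, for each blocklength on the lower convex hull of the codebook. For the exponential metric, the hull is taken in explicit transformed coordinates, and at least one constant schedule is assumed to have finite cost. A hull blocklength with finite cost is optimal if and only if $K-1$ closed-form inequalities hold. This includes the shortest and the longest blocklength of every codebook, and so it settles the case $K=2$. The key step is that some optimal schedule stays between two consecutive hull points. If all points lie on the hull, two inequalities suffice, and an optimal schedule is either constant or a balanced sequence of two explicitly identified adjacent blocklengths. For the average AoI, this covers every codebook that follows the normal approximation at rates up to capacity. The hull assumption cannot be dropped: for $K=3$ and the average AoI, no finite system of polynomial inequalities describes when the middle blocklength is optimal.

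**Index Terms**—Age of Information, Open-Loop Scheduling, Finite Blocklength, Balanced Sequences.

## I. Introduction

Remote monitoring and control rely on recent information about a physical process. The AoI [2] measures this by the time that has passed since the newest delivered update was generated. On an unreliable link, the blocklength affects the AoI in two opposing ways. A longer codeword is decoded more often, but it is older on arrival and it delays the next update.

Work on this trade-off differs in what the transmitter knows. With acknowledgments, the blocklength can follow the current age, and Yao, Bedewy and Shroff [3] showed that a threshold rule is optimal for two rates. Without age-dependent adaptation, it is common to optimize one fixed blocklength, for example in [4], using the normal approximation [5]. Wegener and Jorswieck [1] found that a fixed blocklength can be suboptimal even without feedback. They proved sufficient conditions for its optimality with two blocklengths [1, Thms. 3–6] and a pairwise extension to $K$ blocklengths [1, Thm. 7]. To our knowledge, these are the best conditions available.

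Those conditions rely on a priori bounds for the optimal cost and leave part of the parameter space undecided. Take $n_2=2n_1$ and $\epsilon_2=0$. For the average AoI, [1, Thm. 4] needs $\epsilon_1>3/4$ to certify the long blocklength. We show that it is optimal exactly for $\epsilon_1\ge 5/8$, and that the short one is optimal exactly for $\epsilon_1\le 2-\sqrt2$. We also find an optimal schedule in between. Under the assumption that some constant schedule has finite cost, our contributions are the following:

- For every codebook and both metrics, some optimal schedule uses only blocklengths between two consecutive points of the lower convex hull defined in Section II (Theorem 1).
- For every hull blocklength with finite cost, we give a necessary and sufficient optimality condition in closed form (Theorem 2). Outside three boundary cases, this confirms the suggestion in [1] that its conditions for the shorter of two blocklengths are necessary.
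- If all points lie on the hull, we determine an optimal schedule and its cost up to a scalar quasi-convex minimization (Theorem 3).
- Off the hull, we show for $K=3$ and the average AoI that no finite polynomial condition is exact (Theorem 4).

We take the model, the scalar state recursions and the comparison of schedules that differ in one action from [1]. The Dinkelbach-type stage cost appears in [1] and [3]. Working with two-sided minimizers is an idea from the theory of ground states [6]. The convexity argument that orders two symbols in a balanced way goes back to Hubbard [7] and Hajek [8], and such orderings were used for two-source AoI scheduling in [9]. The main new step is the separation at hull points, which reduces $K$ blocklengths to two in a convex codebook.

Section II fixes the model, and Section III collects three tools. Section IV contains the optimality conditions, Section V treats convex codebooks, and Section VI treats blocklengths off the hull. Examples follow in Section VII, and Section VIII concludes.

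*Notation:* We write $\bar x=1-x$, and $[a,d]=\{a,\dots,d\}$ for indices. A word is a finite sequence of indices, and $c^N$ is the word with $N$ copies of $c$. Empty products and $0^0$ equal one.

## II. System Model

We use the model of [1]. The codebook consists of $K\ge2$ pairs $(n_e,\epsilon_e)$ with $0<n_1<\dots<n_K$ and $0\le\epsilon_e<1$. The error probabilities need not be monotone. A schedule is a deterministic index sequence $e_0,e_1,\dots$. Transmission $i$ carries a fresh update, lasts $n_{e_i}$, and fails independently with probability $\epsilon_{e_i}$. The age $\Delta(t)$ starts at $n_1$, grows with slope one, and drops to $n_{e_i}$ when transmission $i$ succeeds.

To treat both metrics together, fix $\alpha\ge0$ and put

$$\phi(t)=\int_0^t\exp(\alpha s)\,ds,\qquad \Phi(t)=\int_0^t\phi(s)\,ds,\qquad J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\phi(\Delta(t))\,dt .$$

For $\alpha=0$, $J$ is the average AoI. For $\alpha>0$, $1+\alpha J$ is the average exponential AoI. Let $J^*$ be the infimum of $J$ over all schedules, and let $J^*[a,d]$ be the infimum over schedules with indices in $[a,d]$. Define

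$$E_e=\exp(\alpha n_e),\quad k_e=\phi(n_e),\quad \Phi_e=\Phi(n_e),\quad \rho_e=\epsilon_eE_e,\quad q_e=1-\rho_e .$$

Let the state $m_i$ be the mean of $\phi(\Delta)$ at the start of transmission $i$. Since $\phi(s+t)=\phi(t)+\exp(\alpha t)\phi(s)$, we obtain, as in [1],

$$m_{i+1}=k_{e_i}+\rho_{e_i}m_i,\qquad J=\limsup_{N\to\infty}\frac{\sum_{i<N}(\Phi_{e_i}+k_{e_i}m_i)}{\sum_{i<N}n_{e_i}}. \tag{1}$$

An index $e$ is *stable* if $q_e>0$. Its constant schedule then has limiting state and cost

$$\mu_e=k_e/q_e\ge k_e,\qquad J_e=(\Phi_e+k_e\mu_e)/n_e .$$

For unstable $e$, we set $\mu_e=J_e=\infty$. Throughout, at least one index is assumed to be stable. For $\alpha=0$, all are. We call an index optimal if its constant schedule is optimal.

Finally, let $\tau_e=k_e/E_e$. Thus $\tau_e=n_e$ for $\alpha=0$, and $\tau_e=(1-\exp(-\alpha n_e))/\alpha$ otherwise. We call $c$ a *hull index* if, for all $e<c<f$, the point $(\tau_c,\rho_c)$ lies on or below the segment from $(\tau_e,\rho_e)$ to $(\tau_f,\rho_f)$. The indices $1$ and $K$ are always hull indices. The codebook is *convex* if every index is a hull index. For the average AoI, these notions refer to the points $(n_e,\epsilon_e)$ themselves.

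## III. Optimal Trajectories and Insertion Costs

The lemmas of this section also apply to every sub-codebook that contains a stable index. Put $\lambda=J^*$ and

$$G_e(m,v)=\Phi_e-\lambda n_e+k_e(m+v)-q_e\,mv. \tag{2}$$

This is the change in Dinkelbach cost when packet $e$ is inserted at state $m$ and the later cost has slope $v$ in the state. It is symmetric in $m$ and $v$.

**Lemma 1.** *There are indices $(e_i)_{i\in\mathbb Z}$ and bounded positive sequences $(m_i)$, $(v_i)$ such that, for all $i$ and $f$,*

$$m_{i+1}=k_{e_i}+\rho_{e_i}m_i,\qquad v_{i-1}=k_{e_i}+\rho_{e_i}v_i,$$

$$G_{e_i}(m_i,v_i)\le\min\{0,\,G_f(m_i,v_i)\}. \tag{3}$$

*The value $J^*$ is the same for every nonnegative initial state in (1). From every such state, the schedule $(e_i)_{i\ge0}$ is optimal and has bounded states.*

See Appendix A for the proof. To locate the states of this trajectory, define for $0\le s<t$

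$$Z(s,t)=\frac{\lambda(t-s)-\Phi(t)+\Phi(s)}{\phi(t)-\phi(s)},\qquad \Gamma(s,t)=\frac1{t-s}\int_s^t\exp(\alpha y)\,dy .$$

Then

$$Z(s,t)=\lambda-\frac{s+t}2\quad(\alpha=0),\qquad 1+\alpha Z(s,t)=\frac{1+\alpha\lambda}{\Gamma(s,t)}\quad(\alpha>0). \tag{4}$$

Hence $Z$ is strictly decreasing in each argument. Also, $\lambda\le J_e$ gives $Z(0,n_e)\le\mu_e$.

**Lemma 2.** *Let $a$ and $d$ be the smallest and largest indices in the trajectory of Lemma 1. Let $\mu_*$ be the minimum of $\mu_e$ over the indices that occur in it. Then*

$$\mu_*\le m_i,\,v_i\le Z(0,n_a)\qquad\text{for all }i .$$

*If $a<d$, then $\mu_*<\mu_a$.*

This is proved in Appendix B. Next, we measure costs relative to a stable index $c$. Define

$$b^c_e=k_e-q_e\mu_c,\qquad H^c(t)=\Phi(t)+\mu_c\phi(t)-J_ct,\qquad g^c_e=H^c(n_e)+\mu_cb^c_e. \tag{5}$$

Note that $b^c_c=g^c_c=0$. The function $H^c$ is strictly convex and vanishes at $0$ and $n_c$, so

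$$H^c(n_e)<0\ \text{ for }e<c,\qquad H^c(n_e)>0\ \text{ for }e>c. \tag{6}$$

The excess cost of inserting a word $w=e_1\cdots e_N$ into the constant schedule $c$ is

$$C^c(w)=\sum_i g^c_{e_i}+\sum_{i<j}b^c_{e_i}b^c_{e_j}\prod_{i<l<j}\rho_{e_l}. \tag{7}$$

In particular, $g^c_e$ is the excess cost of a single packet $e$.

**Lemma 3.** *A stable index $c$ is optimal if and only if $C^c(w)\ge0$ for every word $w$.*

Appendix C contains the proof. The products in (7) can be negative, so a word can reduce the cost even when none of its packets does. The next section excludes this at hull indices.

## IV. Optimality Conditions with $K\ge2$ Blocklengths

**Theorem 1.** *For every $\alpha\ge0$ and every codebook with a stable index, there are consecutive hull indices $c^-<c^+$ and an optimal schedule that uses only indices in $[c^-,c^+]$.*

The proof, in Appendix D, tries to replace the shortest and the longest packet in use by an intermediate one. If neither replacement helps, Lemma 2 forces a relation between two slopes that a hull point cannot satisfy. With this separation, the two sides of a hull index can be treated one at a time.

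**Lemma 4.** *Let $c$ be stable. If $g^c_e\ge0$ for all $e<c$, then $J^*[1,c]=J_c$. If $g^c_e\ge0$ for all $e>c$, then $J^*[c,K]=J_c$.*

We prove this in Appendix E. The main result now follows.

**Theorem 2.** *Let $\alpha\ge0$, and let $c$ be a stable hull index of an arbitrary codebook. The constant schedule with blocklength $n_c$ is optimal among all deterministic schedules if and only if*

$$g^c_e\ge0\qquad\text{for all }e\ne c. \tag{8}$$

*For the average AoI, (8) reads*

$$\frac{\bar\epsilon_e}{n_e}\le\frac{\bar\epsilon_c}{n_c}+\frac{n_e-n_c}{2}\left(\frac{\bar\epsilon_c}{n_c}\right)^2\qquad\text{for all }e\ne c. \tag{9}$$

*If instead the stable index $c$ lies strictly between consecutive hull indices $c^-$ and $c^+$, then it is optimal if and only if (8) holds and $C^c(w)\ge0$ for all words over $[c^-,c^+]$.*

*Proof.* Necessity follows from Lemma 3 in both cases. For a hull index, Theorem 1 gives $J^*=\min\{J^*[1,c],J^*[c,K]\}$, and both terms equal $J_c$ by Lemma 4. In the other case, the minimum has the additional term $J^*[c^-,c^+]$, which equals $J_c$ by Lemma 3. For $\alpha=0$, we have $g^c_e=n_e(n_e-n_c)/2+\mu_cn_e-\mu_c^2\bar\epsilon_e$. Division by $n_e\mu_c^2$ gives (9). ∎

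**Remark 1** (Necessity of the conditions in [1]). Let $K=2$, $\rho_2<\rho_1<1$ and $\mu_1\ne\mu_2$. The two maps in (1) cross at a point $\nu$. We have $\mu_e-\nu=\kappa/q_e$ with the same $\kappa\neq0$ for both $e$, so one of the two regimes of [1, Thms. 3 and 5] applies. In either regime, the right side of the inequality there is evaluated at the fixed point of the first map. In our normalization, that inequality becomes

$$\min\{J_1,J_2\}<J_1+g^1_2/(n_2-n_1).$$

It holds whenever $g^1_2>0$. For $\rho_1<\rho_2<1$, [1, Thm. 5] imposes no further condition. Thus, with two stable indices, the conditions of [1] for the shorter blocklength are necessary outside the cases $g^1_2=0$, $\mu_1=\mu_2$ and $\rho_1=\rho_2$.

## V. Optimal Schedules for Convex Codebooks

For a convex codebook, we can also say what to transmit when every constant schedule fails. For indices $a<d$ with $q_a<q_d$, put

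$$\nu=\frac{k_d-k_a}{q_d-q_a},\qquad \kappa=k_a-q_a\nu=k_d-q_d\nu,\qquad \gamma_e=\Phi_e+\nu(k_e+\kappa).$$

Let $\psi_\ell$ be the piecewise linear function on the real interval from $0$ to $\ell$ with values $\psi_\ell(j)=\rho_a^{\ell-j}\rho_d^{\,j}$ at the integers. For $0\le\theta\le1$, define

$$F(\theta)=\frac{\bar\theta\gamma_a+\theta\gamma_d+\kappa^2\sum_{\ell\ge0}\psi_\ell(\ell\theta)}{\bar\theta n_a+\theta n_d}, \tag{10}$$

which may be infinite. The numerator is convex and the denominator is positive and affine, so $F$ is quasi-convex.

**Theorem 3.** *Let $\alpha\ge0$, and let the codebook be convex and contain a stable index.*

*(i) A stable index $c$ is optimal if and only if $g^c_{c-1}\ge0$ and $g^c_{c+1}\ge0$. A condition with an index outside $[1,K]$ is omitted.*

*(ii) Let $d$ be the smallest stable index such that $d=K$ or $g^d_{d+1}\ge0$. If $d=1$ or $g^d_{d-1}\ge0$, then $d$ is optimal.*

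*(iii) Otherwise, no constant schedule is optimal. With $a=d-1$, we have $q_a<q_d$ and $J^*=\min_{0<\theta<1}F(\theta)$. For every minimizer $\theta$, the balanced schedule*

$$e_i=a+\lfloor(i+1)\theta\rfloor-\lfloor i\theta\rfloor \tag{11}$$

*is optimal.*

The proof is deferred to Appendix F. The index $a$ in (iii) is allowed to be unstable.

**Corollary 1.** *Consider the average AoI.*

*(i) Let $\epsilon_e=Q\big((n_eC_0-D)/\sqrt{n_eV}\big)$, where $Q$ is the Gaussian tail function and the payload $D$, capacity $C_0$ and dispersion $V$ are positive. If $D/n_1\le C_0$, then Theorem 3 applies.*

*(ii) Suppose that every length in a compact interval of $(0,\infty)$ is available, with a continuous convex error probability $\epsilon(n)<1$. Then a constant schedule is optimal.*

*Proof.* (i) The argument of $Q$ is concave in $n$ and nonnegative for $n\ge D/C_0$. Since $Q$ is convex and decreasing on $[0,\infty)$, the error probability is convex in $n$.

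(ii) The function $\epsilon$ is uniformly continuous and bounded away from one. By (1), moving every blocklength of a schedule by at most $\delta$ therefore changes $J$ by $o(1)$ as $\delta\to0$, uniformly over schedules. Round any schedule to a grid of mesh $\delta$, replace it by the optimal grid schedule of Theorem 3, and round that to a constant schedule. The cost rises by at most $o(1)$. A best constant length exists by continuity. ∎

## VI. Blocklengths off the Convex Hull

Off the hull, Theorem 2 involves infinitely many words. The next result shows that this is unavoidable. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

**Theorem 4.** *Consider the average AoI and $K=3$, with real blocklengths and $\epsilon_1>\epsilon_2>\epsilon_3$.*

*(i) For every $N$, there is a codebook in which $C^2(w)\ge0$ for all words of length at most $N$, but index $2$ is not optimal.*

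*(ii) The set of codebooks for which index $2$ is optimal is not semialgebraic.*

The construction is in Appendix G. In the codebooks of (i), with $N\ge1$, Theorem 2 shows that index $2$ is optimal within each of the pairs $\{1,2\}$ and $\{2,3\}$. It loses only to schedules that use both other blocklengths.

## VII. Numerical Results

### A. Two Blocklengths

Let $\alpha=0$, $n_1=125$, $n_2=250$ and $\epsilon_2=0$. Condition (9) becomes $\epsilon_1\le2-\sqrt2$ for $c=1$ and $\epsilon_1\ge5/8$ for $c=2$. In comparison, [1, Thm. 4] requires its lower bound $L$ to exceed $687.5-500\epsilon_1$. Here $L\le312.5$, so this forces $\epsilon_1>3/4$.

For the codebook $\{(59,0.85),(280,0.01)\}$ from the introduction of [1], Theorem 3(iii) applies. The period-four schedule given there has cost $F(1/4)\approx412.6$, while $F(1/7)\approx410.9$.

### B. Example: An LDPC Codebook

Table I of [1] lists the blocklengths $325,350,375,400,425$ with error probabilities $0.22,0.07,0.016,0.004,0.001$. For the exponential metric, [1] reports that none of the five could be certified. It certifies $375$ at $\alpha=0.005$ after removing the shortest length.

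For this $\alpha$ and all five lengths, the differences $\rho_e-\rho_{e+1}$ are approximately $0.714$, $0.298$, $0.075$ and $0.021$. Each is less than $\exp(-25\alpha)\approx0.88$ times the preceding one, so the codebook is convex. For $c=3$, we find $\alpha^2g^3_2\approx3.8$ and $\alpha^2g^3_4\approx6.1$. Hence $375$ is optimal in the full codebook, with average exponential AoI approximately $21.09$.

## VIII. Conclusion

At a stable hull point, a constant schedule is optimal precisely when no single inserted packet improves it. For convex codebooks with a stable index, only the two neighbors need to be checked, and an optimal schedule never needs more than two adjacent blocklengths. Off the hull, our criterion is exact but infinite, and for the average AoI no finite polynomial criterion exists. Whether optimality can always be decided there by a terminating algorithm is left open.

## Appendix A: Proof of Lemma 1

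Fix an initial state $\hat m\ge0$, let $J^*<\infty$ be its optimal value, and put $\lambda_N=J^*+1/N$. For a word $w=e_1\cdots e_t$, run (1) from $m_1=\hat m$ and set

$$W(w)=\sum_{i=1}^t(\Phi_{e_i}-\lambda_Nn_{e_i}+k_{e_i}m_i).$$

Along the prefixes of a schedule with $J<\lambda_N$, this tends to $-\infty$. Choose a length bound that admits a word with $W<-N$, and let $w^{(N)}$ minimize $W$ among all words within that bound. Each summand is at least $-\lambda_1n_K$, so the length of $w^{(N)}$ tends to infinity.

For this word, put $v_t=0$ and $v_{i-1}=k_{e_i}+\rho_{e_i}v_i$. The sum of the terms after position $i$ is affine in $m_{i+1}$ with slope $v_i$. Deleting letter $i$ therefore changes $W$ by $-G_{e_i}(m_i,v_i)$, and replacing it by $f$ changes $W$ by $(G_f-G_{e_i})(m_i,v_i)$. Here $\lambda_N$ takes the place of $\lambda$ in (2). Minimality gives (3) with $\lambda_N$.

We can write

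$$G_{e_i}(m_i,v_i)=\Phi_{e_i}-\lambda_Nn_{e_i}+k_{e_i}m_i+v_i(m_{i+1}-m_i).$$

If $m_{i+1}\ge m_i$, then (3) and $k_e\ge n_e$ give $m_i\le\lambda_1$. Thus all $m_i$ are at most $B=\max\{\hat m,\;k_K+\lambda_1\max_e\rho_e\}$. By the symmetry of $G$, so are all $v_i$. Deleting the whole block of positions $i,\dots,j$ cannot reduce $W$ either, and so

$$\sum_{l=i}^j(\Phi_{e_l}-\lambda_Nn_{e_l}+k_{e_l}m_l)\le v_j(m_i-m_{j+1})\le B^2. \tag{12}$$

Center each $w^{(N)}$ at position zero. Take a diagonal subsequence along which all letters and states converge. The limit satisfies both recursions, as well as (3) and (12) with $\lambda=J^*$. Its states lie between $k_1$ and $B$. By (12), its right half has cost at most $J^*$ from the state $m_0$.

Finally, $\rho_{e_i}=(m_{i+1}-k_{e_i})/m_i\le(1-k_1/B)\,m_{i+1}/m_i$. Products of consecutive $\rho_{e_i}$ therefore decay geometrically. From any other initial state, the same schedule has bounded states and the same cost. Since $\hat m$ was arbitrary, the optimal value does not depend on it. ∎

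## Appendix B: Proof of Lemma 2

By symmetry, it suffices to prove each bound for $m_i$. Let $\underline m=\inf_i m_i>0$. The recursion gives $\underline m\ge k_e+\rho_e\underline m$ for some index $e$ that occurs. This index is stable, and $\underline m\ge\mu_e\ge\mu_*$. Likewise, $v_i\ge\mu_*$ for all $i$.

Let $u$ be the smallest occurring index with $\mu_u=\mu_*$. With $e=e_i$, inequality (3) gives

$$k_e\big(m_i-Z(0,n_e)\big)+v_i(m_{i+1}-m_i)\le0. \tag{13}$$

Suppose that $m_{i+1}\ge m_i$. Then $Z(0,n_e)\ge m_i\ge\mu_u\ge Z(0,n_u)$, so $e\le u$. It follows that $v_i\ge\mu_u\ge k_u\ge k_e$. Inserting this in (13), we get

$$m_{i+1}\ge m_i\quad\Longrightarrow\quad e_i\le u\ \text{ and }\ m_{i+1}\le Z(0,n_{e_i})\le Z(0,n_a). \tag{14}$$

Assume that $m_i>Z(0,n_a)$ for some $i$. Repeated use of (14) shows that $m_i<m_{i-1}<m_{i-2}<\cdots$. By boundedness, $v_l(m_{l+1}-m_l)\to0$ as $l\to-\infty$. The first term of (13) at position $l$ stays at least $k_1(m_i-Z(0,n_a))>0$. This contradiction proves the upper bound.

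If $\mu_*=\mu_a$, then $u=a$ and $Z(0,n_a)\le\mu_*$. The sequence $(m_i)$ is then constant, and (14) gives $e_i=a$ for all $i$. ∎

## Appendix C: Proof of Lemma 3

For $m'=k_e+\rho_em$, direct substitution gives $m'-\mu_c=b^c_e+\rho_e(m-\mu_c)$ and

$$\Phi_e+k_em-J_cn_e+\mu_c(m'-m)=g^c_e+b^c_e(m-\mu_c). \tag{15}$$

Along a word $w$ started at $\mu_c$, the right sides of (15) sum to $C^c(w)$.

Suppose that all $C^c(w)$ are nonnegative, and run the optimal schedule of Lemma 1 from $\mu_c$. Its states are bounded. By (15), the partial sums of $\Phi_{e_i}+k_{e_i}m_i-J_cn_{e_i}$ are then bounded below, so $J^*\ge J_c$.

Conversely, let $C^c(w)<0$ and repeat the word $wc^N$ periodically. For large $N$, the state map of one period is an affine contraction, and its fixed point tends to $\mu_c$ as $N\to\infty$. Sum (15) over one period that starts at this fixed point. The state differences cancel, and the letters $c$ contribute zero on the right. The sum equals $C^c(w)+o(1)$, so the periodic schedule has $J<J_c$ for large $N$. ∎

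## Appendix D: Proof of Theorem 1

Take the trajectory of Lemma 1, with smallest index $a$ and largest index $d$. It suffices to show that no hull index $c$ satisfies $a<c<d$. Assume that one does.

Let $h$ minimize $\mu_e$ over all $e\in[a,d]$, whether or not they occur. Put

$$\mu=\mu_h,\qquad j=\min\{c,h\},\qquad R=E_d/E_a,$$

$$M=Z(0,n_a),\qquad P=Z(n_a,n_j),\qquad P'=Z(n_c,n_d).$$

By Lemma 2, $h>a$ and all states $m_i,v_i$ lie between $\mu$ and $M$. Monotonicity of $Z$ gives $P'<P$.

**Step 1: Slopes.** For $e<f$, let $\sigma_{ef}=(q_f-q_e)/(k_f-k_e)$. Since $\tau_f-\tau_e=(k_f-k_e)/(E_eE_f)$, the hull property of $c$ means that

$$E_f\sigma_{cf}\le E_e\sigma_{ec}\qquad(e<c<f). \tag{16}$$

We claim that

$$\sigma_{aj}\ge\max\{1/\mu,\ \sigma_{ac}\}. \tag{17}$$

We have $q_e\le k_e/\mu$ on $[a,d]$, with equality at $h$. Thus $\sigma_{ah}\ge1/\mu$, which settles the case $c=h$.

If $c>h$, then $\sigma_{hc}\le1/\mu\le\sigma_{ah}$. As $\sigma_{ac}$ is a weighted mean of $\sigma_{ah}$ and $\sigma_{hc}$, it is at most $\sigma_{ah}$.

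If $c<h$, then $\sigma_{ah}$ is a weighted mean of $\sigma_{ac}$ and $\sigma_{ch}$. The inequality $\sigma_{ac}<\sigma_{ah}$ would give $\sigma_{ch}>\max\{0,\sigma_{ac}\}$, contrary to (16). So $\sigma_{ac}\ge\sigma_{ah}\ge1/\mu$, and (17) holds in every case.

**Step 2: Two replacements.** From (2), for $e<f$,

$$(G_f-G_e)(m,v)=(k_f-k_e)\big[m+v-Z(n_e,n_f)-\sigma_{ef}\,mv\big].$$

At an occurrence of $a$, the comparison with $j$ in (3) gives $\sigma_{aj}mv-m-v\le-P$. By (17), the left side is nondecreasing in each of $m,v\ge\mu$. Therefore

$$\frac1\mu\le\sigma_{aj}\le\frac{2\mu-P}{\mu^2},$$

and in particular $P\le\mu$.

At an occurrence of $d$, the comparison with $c$ gives $\sigma_{cd}\ge(m+v-P')/(mv)$. Since $P'<\mu$, the right side decreases in each of $m,v\ge\mu$. Therefore $\sigma_{cd}\ge(2M-P')/M^2>0$.

By (16) and (17), $R\sigma_{cd}\le\sigma_{aj}$. Altogether,

$$0<R\,\frac{2M-P'}{M^2}\le\frac{2\mu-P}{\mu^2}. \tag{18}$$

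**Step 3: Three estimates.** Put

$$x=\frac{M-\mu}{1+\alpha\mu}\ge0,\qquad r=1+\alpha x=\frac{1+\alpha M}{1+\alpha\mu}.$$

We show that

$$r\le R,\qquad P(2+\alpha\mu)\ge2M-\mu,\qquad P-P'\ge x. \tag{19}$$

We use $\mu\ge k_h$ and $\mu\ge Z(0,n_h)$.

For $\alpha=0$, we have $r=R=1$. By (4), $2P=2M-n_j\ge2M-\mu$ and $x\le(n_h-n_a)/2\le(n_d-n_a)/2\le P-P'$.

Now let $\alpha>0$, and put $\omega=(1+\alpha\mu)/(2+\alpha\mu)$. Since $1+\alpha\mu\ge E_h$, we have $\omega\ge E_h/(1+E_h)$. The function

$$\frac{\Gamma(0,t)}{1+\exp(\alpha t)}=\frac{\tanh(\alpha t/2)}{\alpha t}$$

decreases in $t$. Hence (4) gives $r\le\Gamma(0,n_h)/\Gamma(0,n_a)\le(1+E_h)/(1+E_a)$, and so

$$1-\frac1r\le\frac{E_h-E_a}{1+E_h}\le\omega\Big(1-\frac1R\Big). \tag{20}$$

This implies $r\le R$.

By convexity of the exponential, $\Gamma(s,t)$ lies between the geometric and the arithmetic mean of $\exp(\alpha s)$ and $\exp(\alpha t)$. Consequently,

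$$\frac{1+\alpha M}{1+\alpha P}=\frac{\Gamma(n_a,n_j)}{\Gamma(0,n_a)}\le\frac{E_a+E_j}{2\sqrt{E_a}}\le\frac{1+E_j}2\le\frac{2+\alpha\mu}2 .$$

The middle inequality is equivalent to $(\sqrt{E_a}-1)(E_j-\sqrt{E_a})\ge0$. Thus $1+\alpha P\ge2r\omega$, which rearranges to the second estimate in (19).

Similarly, using $E_c\ge E_j$,

$$\frac{1+\alpha P'}{1+\alpha P}=\frac{\Gamma(n_a,n_j)}{\Gamma(n_c,n_d)}\le\frac{E_a+E_j}{2\sqrt{E_jE_d}}\le\frac12\Big(1+\frac1R\Big).$$

The last step holds because $(E_a+y)/\sqrt y$ increases for $y\ge E_a$. Together with (20), this gives

$$\alpha(P-P')\ge\frac{1+\alpha P}{2}\Big(1-\frac1R\Big)\ge r\omega\Big(1-\frac1R\Big)\ge r-1=\alpha x .$$

This proves (19).

**Step 4: Contradiction.** Put $\xi=x/(r\mu)$, so that $M=r\mu(1+\xi)$ and $1-1/r=\alpha\mu\xi$. By (18) and $r\le R$, the quantity

$$\Psi=\frac{2M-P'}r-(2\mu-P)(1+\xi)^2$$

is at most zero. Expanding gives

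$$\Psi=\frac{P-P'-x}{r}+\xi\Big[P(2+\alpha\mu)-\mu-\frac{2x}r\Big]+P\xi^2 .$$

By (19), the first term is nonnegative, the bracket is at least $2x(1+\alpha\mu)-2x/r\ge0$, and $P>0$. If $x>0$, the last term is positive. If $x=0$, the first term is positive because $P>P'$. In both cases $\Psi>0$, a contradiction. ∎

## Appendix E: Proof of Lemma 4

If $e<c$ and $g^c_e\ge0$, then (5) and (6) give $b^c_e>0$. All terms of (7) are thus nonnegative for words over $[1,c]$. Lemma 3 proves the first claim.

For the second claim, apply Lemmas 1 and 2 to the sub-codebook $[c,K]$, with $\lambda=J^*[c,K]$. Let $u$ be an occurring index with $\mu_u=\mu_*$. All states lie between $\mu_u$ and $Z(0,n_a)\le Z(0,n_c)\le\mu_c$. Moreover,

$$G_u(m,v)=n_u(J_u-\lambda)-q_u(m-\mu_u)(v-\mu_u).$$

At an occurrence of $u$, we therefore have

$$0\ge G_u(m_i,v_i)\ge G_u(\mu_c,\mu_c)=g^c_u+(J_c-\lambda)n_u .$$

Since $g^c_u\ge0$, it follows that $\lambda\ge J_c$. ∎

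## Appendix F: Proof of Theorem 3

**Step 1: Reduction to neighbors.** Fix a stable $c$ and omit the superscript. Let $e<f<l$ with $\rho_l\le\rho_e$, and write $n_f=\bar tn_e+tn_l$. Since $\tau$ is concave in the blocklength, $\tau_f\ge\bar t\tau_e+t\tau_l$. The hull property of $f$ then gives $\rho_f\le\bar t\rho_e+t\rho_l$. We have $g_f=H(n_f)+\mu_c\phi(n_f)+\mu_c^2(\rho_f-1)$ with $H$ and $\phi$ convex. Hence

$$g_f\le\bar tg_e+tg_l. \tag{21}$$

Using (6), $g_c=0$ and $b_e=k_e-k_c+\mu_c(\rho_e-\rho_c)$, we draw three conclusions.

- (a) *If $g_{c+1}\ge0$, then $g_e\ge0$ for all $e>c$.* Let $e>c+1$. If $\rho_e>\rho_c$, then $b_e>0$ and $g_e>0$. Otherwise, apply (21) to $(c,c+1,e)$.
- (b) *If $g_{c-1}\ge0$, then $g_e\ge0$ for all $e<c$.* Here $b_{c-1}>0$, so $\rho_{c-1}>\rho_c$. By convexity, $\rho$ decreases on $[1,c]$. For $e<c-1$, apply (21) to $(e,c-1,c)$.
- (c) *If $g_{c+1}<0$, then $g_e\ge0$ for all $e<c$.* Here $b_{c+1}<0$, so $\rho$ decreases on $[1,c+1]$. Apply (21) to $(e,c,c+1)$.

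Statements (a) and (b), together with Theorem 2, prove (i).

The index $d$ in (ii) exists. Indeed, if the largest stable index $c$ is below $K$, then $q_{c+1}\le0$ and hence $g^c_{c+1}>0$. Part (ii) now follows from (i).

**Step 2: Reduction to one pair.** In case (iii), Theorem 1 gives

$$J^*=\min\{J^*[1,a],\,J^*[a,d],\,J^*[d,K]\}.$$

By (a) and Lemma 4, $J^*[d,K]=J_d$. Since $g^d_a<0$, we have $J_d>J^*$.

If $a$ is stable, then $g^a_d<0$ by the choice of $d$. Statement (c) and Lemmas 3 and 4 give $J^*[1,a]=J_a>J^*$. If $a$ is unstable, then $\rho_a\ge1>\rho_d$, and convexity makes every $e\le a$ unstable. In that case the states grow without bound, and $J^*[1,a]=\infty$.

Thus $J^*=J^*[a,d]$, and no constant schedule is optimal. In both cases $q_a/k_a<q_d/k_d$; for stable $a$ this is the inequality $b^a_d<0$. Hence $q_a<q_d$, $\nu>0$ and $\kappa>0$.

**Step 3: Ordering the pair.** Put $y_i=m_i-\nu$. For $e_i\in\{a,d\}$,

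$$y_{i+1}=\kappa+\rho_{e_i}y_i,\qquad \Phi_{e_i}+k_{e_i}m_i+\nu(m_{i+1}-m_i)=\gamma_{e_i}+\kappa y_i. \tag{22}$$

Let $N_{i,\ell}$ be the number of letters $d$ among $e_{i-\ell},\dots,e_{i-1}$. Starting from $m_0=\nu$, we have

$$y_i=\kappa\sum_{\ell=0}^{i-1}\psi_\ell(N_{i,\ell}).$$

Take the optimal schedule of Lemma 1 for $[a,d]$. Its states are bounded, so the state differences in (22) do not affect the average. Choose a sequence of horizons along which the frequency of $d$ converges to some $\theta$. For fixed $\ell$, the average of $N_{i,\ell}$ then tends to $\ell\theta$. Each $\psi_\ell$ is convex, continuous and nonnegative. Jensen's inequality and Fatou's lemma give $J^*\ge F(\theta)$.

Conversely, take any $\theta$ with $F(\theta)<\infty$ and use the schedule (11). Then $N_{i,\ell}\in\{\lfloor\ell\theta\rfloor,\lceil\ell\theta\rceil\}$, so the average of $\psi_\ell(N_{i,\ell})$ tends to $\psi_\ell(\ell\theta)$.

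These terms decay geometrically in $\ell$, uniformly in $i$. If $\rho_d>0$, both $\psi_\ell(N_{i,\ell})$ and $\psi_\ell(\ell\theta)$ are within fixed factors of $(\rho_a^{\bar\theta}\rho_d^{\theta})^\ell$, and finiteness of $F(\theta)$ makes the base less than one. If $\rho_d=0$ and $\theta>0$, the terms vanish for $\ell\ge1/\theta$. If $\theta=0$, finiteness gives $\rho_a<1$.

The states are therefore bounded, and the effect of the initial state vanishes. Dominated convergence shows that the cost is $F(\theta)$. Hence $J^*=\min_\theta F(\theta)$. The endpoints correspond to constant schedules and are not minimizers. ∎

## Appendix G: Proof of Theorem 4

For $0<p<1/3$ and $0<A\le1/5$, take

$$n_1=(1+A)p,\quad \bar\epsilon_1=p,\qquad n_2=\bar\epsilon_2=n_1+\frac{2A}{1+A},\qquad n_3=1-A,\quad \epsilon_3=0 .$$

The blocklengths increase and the error probabilities decrease. Relative to $c=2$, we have $\mu_2=1$ and

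$$b_1=Ap,\qquad b_3=-A,\qquad g_1=0,\qquad g_3=A^2\eta,$$

where

$$\eta=\eta(p,A)=\frac{(1-A)(1-A-n_2)/2-A}{A^2}.$$

For fixed $p$, the function $\eta$ is negative at $A=1/5$ and tends to $\infty$ as $A\to0$. It therefore takes every nonnegative value.

From (7), $C(w2w')=\epsilon_2C(ww')+\bar\epsilon_2\big(C(w)+C(w')\big)$. By induction on the length, it suffices to test words over $\{1,3\}$, with or without a length bound. We have $C(1^j)=A^2(jp-1+\bar p^{\,j})\ge0$. Since $\epsilon_3=0$, no term of (7) reaches across a letter $3$. For $t\ge1$, this gives

$$A^{-2}C(1^{j_0}3\,1^{j_1}\cdots3\,1^{j_t})=t\eta+U_{j_0}+U_{j_t}+\sum_{i=1}^{t-1}Y_{j_i}, \tag{23}$$

where

$$U_j=jp-2+2\bar p^{\,j},\qquad Y_j=jp-3+4\bar p^{\,j}.$$

By Lemma 3, index $2$ is optimal if and only if

$$\eta\ge\Theta(p):=\max_{j\ge0}\max\{-2U_j,\,-Y_j\}.$$

Sufficiency is immediate from (23), and necessity follows by taking $t=1$ and $t\to\infty$. The maximum is attained because $U_j,Y_j\to\infty$, and it is nonnegative because $U_0=0$. The choice $j=\lfloor(\ln2)/p\rfloor$ shows that

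$$\liminf_{p\to0}\Theta(p)\ge2-2\ln2>1/2. \tag{24}$$

(i) Choose $p<1/(4N)$ with $\Theta(p)>1/2$, and choose $A$ with $\eta=1/2$. Index $2$ is then not optimal. Bernoulli's inequality gives $U_j\ge-jp$ and $Y_j\ge1-3jp$. Hence (23) is nonnegative for all words of length at most $N$.

(ii) We use two standard facts [10]. A set defined from semialgebraic sets by a first-order formula is semialgebraic (Tarski–Seidenberg). A semialgebraic function on an interval is real analytic outside a finite set.

Suppose that the optimality region is semialgebraic. Then so is the function

$$\Theta(p)=\min\{\eta(p,A):\ 0<A\le1/5,\ \text{index }2\text{ is optimal}\}.$$

It is therefore analytic on some interval $(0,p_0)$. At each point it equals one of the countably many polynomials $-2U_j$ and $-Y_j$. One of these agrees with it at uncountably many points, and hence on all of $(0,p_0)$. Each of these polynomials equals $0$ or $-1$ at $p=0$. This contradicts (24). ∎
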